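# Long-Memory Averaging for Last-Iterate Acceleration Under Time-Invariant Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns first-order methods that apply the same linear update rule in every round. For monotone games and convex–concave min-max problems, such methods cannot beat the last-iterate rate $t^{-1/2}$ when their memory is finite, and the known methods with the optimal rate $1/t$ change their coefficients over time. We show that long memory can replace this dependence on time. An optimistic gradient step taken from a heavy-tailed moving average of past iterates converges at rate $\ln^2 t/t$ for every monotone Lipschitz operator. More precisely, a regular rate $R(t)$ is attainable by a time-invariant method if and only if $\int_1^\infty dt/(t^2R(t))<\infty$. For smooth convex minimization the answer is the opposite: the rate $1/t$ of gradient descent is optimal up to an absolute constant, whatever the memory.

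## 1 Introduction

Computing an equilibrium is a basic task in machine learning, arising in adversarial training, robust optimization and multi-agent learning. The quantity of interest is often the last iterate, since it is the strategy actually played. The simplest algorithms are *time-invariant*: they use no schedule, horizon or round counter. This is convenient when players have no common clock, or when the game may change without notice.

Time invariance has appeared to carry a polynomial cost. For monotone Lipschitz operators, the extragradient and optimistic gradient methods have last-iterate rate $t^{-1/2}$ (Golowich et al., 2020a,b; Gorbunov et al., 2022; Cai et al., 2022). Working in the framework of Arjevani et al. (2016), Golowich et al. (2020b) proved a matching lower bound for every time-invariant method with finite memory. Their constant depends on the method. They asked whether an algorithm-independent bound holds, and noted that the question is also open for convex minimization. There, Arjevani and Shamir (2016) had shown that time-invariant coefficients and finite memory preclude the acceleration of Nesterov (1983).

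The optimal rate for monotone and fixed-point problems is $1/t$. It is reached through the anchoring of Halpern (1967), which pulls the iterate toward the starting point with a weight of order $1/t$ (Diakonikolas, 2020; Lieder, 2021; Yoon and Ryu, 2021; Park and Ryu, 2022; Cai and Zheng, 2023). These methods avoid the lower bounds by giving up time invariance. The lower bounds, however, also assume finite memory. This leaves open which of the two assumptions prevents acceleration.

The nearest positive result is due to Yarotsky (2025), who showed that time-invariant methods with infinite memory can nearly double the convergence exponent on quadratic objectives with power-law spectra. For linear operators, heavy-tailed averages of powers are also known to improve asymptotic regularity (Dungey, 2011). Both results rely on linearity. We will see that acceleration extends to nonlinear monotone operators, but not to non-quadratic convex objectives.

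Related restrictions have been studied elsewhere. Vernimmen and Glineur (2026) examine the cost of not knowing the horizon when minimizing the gradient norm, with time-varying coefficients allowed. In private continual counting, infinite Toeplitz factorizations come close to the optimal error (Jacobsen and Fawaz, 2025) but cannot attain it (arXiv:2612.25604). This resembles the logarithmic gap found here.

**Contributions**: We determine **the last-iterate rates that time-invariant methods can attain**. For monotone operators, we give a method with one operator call per round that improves the best time-invariant rate from $t^{-1/2}$ to $\tilde O(1/t)$. We also prove an integral test that is necessary and sufficient for a rate to be attainable. Finite-memory versions of the method answer the question of Golowich et al. (2020b) in the negative for monotone problems. For smooth convex minimization, we prove an algorithm-independent $\Omega(1/t)$ lower bound for methods started at rest, with no restriction on memory.

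## 2 Background

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with projection $\Pi$ and normal cone $N_{\mathcal X}$. Let $F:\mathcal X\to\mathbb R^d$ be $\ell$-Lipschitz and monotone, meaning $\langle F(x)-F(x'),x-x'\rangle\ge0$. For a convex–concave function $g(p,q)$, one takes $F=(\nabla_pg,-\nabla_qg)$. We measure error by the residual
$$\operatorname{res}(x)=\operatorname{dist}\big(0,\,F(x)+N_{\mathcal X}(x)\big),$$
and $x^*$ denotes a point with zero residual. Without constraints, $\operatorname{res}(x)=\|F(x)\|$. If $\mathcal X$ has diameter $D$, the gap $\sup_{x'\in\mathcal X}\langle F(x),x-x'\rangle$ is at most $D\operatorname{res}(x)$.

**Definition 1 (Time-Invariant Method).** A time-invariant method on $\mathbb R^d$ is a real sequence $h=(h_1,h_2,\dots)$. From a starting point $u_0$ it generates
$$u_t=u_0-\sum_{s=0}^{t-1}h_{t-s}F(u_s).\tag{1}$$
We write $h(z)=\sum_jh_jz^j$, and likewise for other sequences.

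This covers every recursion
$$u_t=\sum_{j\ge1}\beta_ju_{t-j}-\sum_{j\ge1}\alpha_jF(u_{t-j}),\qquad \sum_j\beta_j=1,$$
that is *started at rest*: earlier iterates are set to $u_0$ and earlier operator values to zero. Gradient descent, constant momentum and optimistic gradient are examples. The recursion has *memory $p$* if $\alpha_j=\beta_j=0$ for $j>p$. The lower bound of Golowich et al. (2020b) concerns finite $p$ and bilinear games, and it also lets the adversary choose the $p$ initial points.

For $\ell=1$, define the worst-case errors
$$\mathcal E_t(h)=\sup_{F,u_0}\frac{\|F(u_t)\|}{\|u_0-x^*\|},\qquad \Delta_t(h)=\sup_{f,u_0}\frac{f(u_t)-f(x^*)}{\|u_0-x^*\|^2}.$$
The first supremum is over monotone $1$-Lipschitz operators with a zero $x^*$. The second is over convex $1$-smooth functions with a minimizer $x^*$, with $F=\nabla f$. Both are finite for each $t$.

We call $R:[1,\infty)\to(0,\infty)$ a *regular rate* if $R(t)$ is nonincreasing and $tR(t)$ is nondecreasing. Such a function is continuous. Our task is to decide for which regular rates a single sequence $h$ has error $O(R(t))$.

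## 3 Time-Invariant Acceleration with Long-Memory Averaging

A *kernel* is a nonincreasing sequence $a_1\ge a_2\ge\dots\ge0$ with $\sum_ja_j=1$ and $a_1\ge1/4$. We associate with it the quantities
$$k_j=\sum_{i>j}a_i,\qquad m_n=\sum_{j=0}^{n-1}k_j=\sum_{j\ge1}a_j\min(j,n),\qquad \kappa_P=\min_{1\le j\le P}j^2a_j .$$

**Definition 2 (Long-Memory Averaging).** Given a kernel, a step size $\eta$ and a history $(x_t)_{t\le0}$ in $\mathcal X$, set for $t\ge1$
$$\bar x_t=\sum_{j\ge1}a_jx_{t-j},\qquad y_t=\Pi(2x_{t-1}-x_{t-2}),\qquad x_t=\Pi\big(\bar x_t-\eta F(y_t)\big).\tag{2}$$

This combines the averaging of Mann (1953) with the reflected step of Malitsky (2015). Without constraints and with a constant history, the query points $u_t=y_{t+1}$ follow (1) with
$$h(z)=\eta\,\frac{2z-z^2}{1-a(z)}.\tag{3}$$
The choice $a_1=1$ gives optimistic gradient.

Our basic example is $a_j=1/(j(j+1))$. Its tails $k_j=1/(j+1)$ form the harmonic Toeplitz matrix, whose inverse is given by the Gregory coefficients $G_j$ (Kalinin et al., 2026). The unconstrained update can therefore be written as
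$$x_t=x_{t-1}-\eta\Big(F(y_t)-\sum_{j=1}^{t-1}|G_j|\,F(y_{t-j})\Big).$$

Informally, averaging damps an oscillation of frequency $\theta$ by $\sum_ja_j(1-\cos j\theta)$. This is of order $\theta^2$ for a kernel with finite variance, but of order $|\theta|$ for a kernel with tail $j^{-2}$. The price is a slowdown by the mean lag $m_n$, which is only logarithmic for such a tail. Table 1 summarizes the resulting rates.

**Table 1.** Worst-case last-iterate rates. The column on arbitrary memory is proved here, for any $\delta>0$.

| Problem (error) | Time-invariant, finite memory | Time-invariant, arbitrary memory | Time-varying |
|---|---|---|---|
| Monotone (residual) | $t^{-1/2}$ | $(\ln t)^{1+\delta}/t$, but not $(\ln t)/t$ | $1/t$ |
| Convex quadratic (value) | $1/t$ | at most $(\ln t)^{2+\delta}/t^2$ | $1/t^2$ |
| Smooth convex (value) | $1/t$ | $1/t$ | $1/t^2$ |

All our upper bounds come from the next theorem. Proofs are in the appendix.

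**Theorem 1.** There is an absolute constant $C$ with the following property. Let $a$ be a kernel, let $n,P\ge1$ be integers with $a_P>0$, let $0<\eta\le1/(32\ell)$, and put
$$\rho_n=\frac{m_n^2}{\kappa_P\,n}+\sqrt{\frac{m_n^3}{P^3a_P\,n}}.$$

1. If $\mathcal X=\mathbb R^d$, the history is constant and $\|x_0-x^*\|\le D$, then $\|F(x_n)\|$ and $\|F(y_n)\|$ are at most $CD\rho_n/\eta$.
2. If $\mathcal X$ has diameter at most $D$, then for every history, $\operatorname{res}(x_n)\le CD\rho_n/\eta$ and $\|y_n-x_n\|\le CD\rho_n$.
3. Let $\mathcal T:\mathbb R^d\to\mathbb R^d$ be nonexpansive, and let the history lie within distance $D$ of a fixed point $x^*$. Then the iteration $x_t=\frac12(\bar x_t+\mathcal T\bar x_t)$ satisfies $\|\bar x_n-\mathcal T\bar x_n\|\le CD\rho_n$.

### 3.1 Unbounded Memory

For $P=n$ we have $n^3a_n\ge n\kappa_n$, so $\rho_n\le2m_n^2/(\kappa_nn)$. The basic example has $m_n\le1+\ln n$ and $\kappa_n=1/2$, which gives the following.

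**Corollary 1.** For $a_j=1/(j(j+1))$ and $P=n$, Theorem 1 holds with $\rho_n\le4(1+\ln n)^2/n$.

Slightly lighter tails do better. The next theorem says exactly how much better any time-invariant method can do.

**Theorem 2 (Attainable Rates).** Let $R$ be a regular rate. A time-invariant method with $\mathcal E_t(h)=O(R(t))$ exists if and only if
$$\int_1^\infty\frac{dt}{t^2R(t)}<\infty.\tag{4}$$
If (4) holds, method (2) with $a_j\propto1/(j^2(j+1)R(j))$ attains the rate. If (4) fails, the rate is unattainable even for linear operators on $\mathbb R^2$.

Thus $(\ln t)^{1+\delta}/t$ is attainable for every $\delta>0$, whereas $(\ln t)/t$ is not. The hard operators have the form $F=(I-\mathcal T)/2$ with $\mathcal T$ nonexpansive. Together with part 3 of Theorem 1, this gives the same characterization for fixed-point iterations.

### 3.2 Finite Memory

A slowly decaying kernel can be replaced by a short sum of exponentials, as is done for Toeplitz noise by Dvijotham et al. (2024). The average $\bar x_t$ is then maintained with a few exponential moving averages.

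**Corollary 2.** The kernel $a_j\propto\sum_{i=1}^p4^{-i}(1-2^{-i})^{j-1}$ needs $p$ moving averages. With $P=2^p$, it satisfies for all $n$
$$\rho_n=O\Big(\frac{p^2}{n}+\sqrt{\frac{p^3}{2^p\,n}}\Big).$$

So $O(p)$ stored vectors give the rate $p^2/n$ simultaneously for all $n\le2^p$. The next corollary allows adversarial initial points, as in the lower bound of Golowich et al. (2020b).

**Corollary 3.** For an integer $p\ge2$, let $a_j=(1-1/p)\mathbf 1[j=1]+p^{-2}\mathbf 1[j\le p]$ and $\eta=1/(32\ell)$. Consider the memory-$p$ recursion
$$u_t=\sum_{j=1}^pa_ju_{t-j}-2\eta F(u_{t-1})+\eta F(u_{t-2}).$$
For every affine monotone $\ell$-Lipschitz $F$, and any $p$ initial points within distance $D$ of a zero $x^*$,
$$\|F(u_t)\|\le \frac{C\ell D}{\sqrt{p\,t}}\qquad\text{for all }t\ge t_0(p),$$
where $C$ is an absolute constant.

Since $p$ is arbitrary, the constant in the $\Omega(t^{-1/2})$ lower bound cannot be made independent of the algorithm.

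**Remark on changing games.** Part 2 of Theorem 1 allows any history, and (2) commutes with shifts of time. Suppose the operator varies arbitrarily up to an unknown round $s$ and is fixed afterwards. On a bounded domain, the kernel of Corollary 1 then gives $\operatorname{res}(x_{s+n})=O(D(1+\ln n)^2/(\eta n))$, uniformly in $s$ and without a restart. On a product of strategy sets, each player can run their own coordinates of (2) without knowing the round number.

## 4 Convex Minimization

For minimization, acceleration means improving the function-value rate $1/t$. On quadratics this is possible by convolving the previous method with itself.

**Corollary 4.** On every convex $1$-smooth quadratic with a minimizer $x^*$, the method with generating function $h(z)^2$ satisfies
$$f(u_t)-f(x^*)\le\tfrac12\,\mathcal E_t(h)^2\,\|u_0-x^*\|^2 .$$
In particular, the rate $(\ln t)^{2+\delta}/t^2$ is attainable on quadratics for every $\delta>0$.

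Quadratic examples therefore cannot extend the finite-memory lower bound to arbitrary memory. The bound nevertheless holds.

**Theorem 3 (Lower Bound for Convex Minimization).** Every time-invariant method satisfies
$$\limsup_{t\to\infty}\ t\,\Delta_t(h)\ \ge\ \frac1{110},$$
even when the supremum is restricted to functions of one variable.

Gradient descent with unit step has $\Delta_t=1/(4t+2)$ (Drori and Teboulle, 2014), so it is optimal up to an absolute constant. The obstruction is as follows. To be fast on shallow quadratics, a method must give large weight to old gradients. On a function that is steep on one side of its minimizer and nearly flat on the other, the first gradient is then not cancelled for a long time, and the method overshoots.

## 5 Conclusion and Future Directions

We have determined when acceleration requires time-varying coefficients. For monotone and fixed-point problems, the $t^{-1/2}$ barrier comes from finite memory, and time invariance alone costs slightly more than one logarithmic factor. For smooth convex minimization, time invariance is itself the barrier.

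Our lower bounds concern Definition 1, in which there is one call per round and the error is measured at the query point. Extending them to several calls per round, or to a separate output sequence, remains open. We have also not optimized the constant in Theorem 1 or considered noisy operator values.

## References

- Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.
- Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.
- S. Axler, P. Bourdon, W. Ramey. *Harmonic Function Theory*, 2nd ed. Springer, 2001.
- Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
- Y. Cai, W. Zheng. Accelerated single-call methods for constrained min-max optimization. *ICLR*, 2023.
- *Continual counting on unbounded streams with user-level differential privacy.* arXiv:2612.25604, 2026.
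- A. Di Castro, T. Kuusi, G. Palatucci. Local behavior of fractional $p$-minimizers. *Ann. Inst. H. Poincaré C*, 2016.
- J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.
- Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
- N. Dungey. Subordinated discrete semigroups of operators. *Trans. AMS*, 2011.
- K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. *FOCS*, 2024.
- N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020a.
- N. Golowich, S. Pattathil, C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. *NeurIPS*, 2020b.
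- E. Gorbunov, A. Taylor, G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. *NeurIPS*, 2022.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. AMS*, 1967.
- B. Jacobsen, K. Fawaz. Private continual counting of unbounded streams. arXiv preprint, 2025.
- N. P. Kalinin, A. Najar, V. Roth, C. H. Lampert. Matrix factorization for practical continual mean estimation under user-level differential privacy. arXiv:2601.22320, 2026.
- F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 2021.
- Y. Malitsky. Projected reflected gradient methods for monotone variational inequalities. *SIAM J. Optim.*, 2015.
- W. R. Mann. Mean value methods in iteration. *Proc. AMS*, 1953.
- J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
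- J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.
- P. Vernimmen, F. Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.
- D. Yarotsky. Corner gradient descent. arXiv preprint, 2025.
- T. Yoon, E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
- R. Zacher. Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients. *J. Math. Anal. Appl.*, 2008.

## A Key Relationships

The first proposition follows from the two expressions for $m_n$ and the monotonicity of $a_j$ and $k_j$. The second is classical (Axler et al., 2001, Chapter 7).

**Proposition 1.** For every kernel and $1\le J\le n$,
$$\kappa_P\le1\le m_n,\qquad m_{2n}\le2m_n,\qquad\sum_{j\le J}ja_j\le m_n,\qquad k_J\le\frac{m_n}J,\qquad a_{J+1}\le\frac{2m_n}{J^2}.$$

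**Proposition 2 (Herglotz).** Every positive harmonic function on $\{\sigma+i\tau:\sigma>0\}$ has the form
$$U(\sigma+i\tau)=c\,\sigma+\int_{\mathbb R}\frac{\sigma}{\sigma^2+(\tau-r)^2}\,d\mu(r),$$
where $c\ge0$ and $\mu$ is a nonnegative measure with $\int d\mu(r)/(1+r^2)<\infty$.

## B Proofs

### B.1 Upper Bounds

We write $\lesssim$ for inequality up to an absolute constant. After translating and rescaling, we may assume $D=1$ and $x^*=0$. In part 2, the origin may be any point of $\mathcal X$. Put $\varepsilon=1/32$ and
$$v_t=x_t-x_{t-1},\qquad w_t=v_t-v_{t-1},\qquad (Lx)_t=\sum_{j\ge1}a_j(x_t-x_{t-j}).$$

The argument adapts three devices from regularity theory: an energy identity for convolution kernels (Zacher, 2008), a local energy estimate with a separate tail term (Di Castro et al., 2016), and interpolation in the manner of Nash (1958).

**Lemma 1.** In each part of Theorem 1 there are vectors $e_t$, $t\ge1$, with $\|e_t\|\le\varepsilon\|w_t\|$ and
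$$\langle v_t,(Lv)_t+e_t-e_{t-1}\rangle\le0\qquad(t\ge2).\tag{5}$$
Moreover, $\|x_t\|\le1$ for $t\le0$, and for all $n\ge1$,
$$\|x_n\|^2\le2m_n,\qquad\sum_{t=1}^n\|x_t\|^2\le8n.\tag{6}$$

*Proof.* In parts 1 and 2, let $e_t=\eta(F(y_t)-F(x_t))$. Since $x_t\in\mathcal X$ and $\Pi$ is nonexpansive, $\|y_t-x_t\|\le\|w_t\|$. Hence $\|e_t\|\le\varepsilon\|w_t\|$. The optimality condition of the projection gives
$$\xi_t:=-(Lx)_t-e_t\in\eta F(x_t)+N_{\mathcal X}(x_t).\tag{7}$$
By monotonicity, $\langle v_t,\xi_t-\xi_{t-1}\rangle\ge0$, which is (5). In part 3, take $e_t=0$ and $\xi_t=-(Lx)_t=\frac12(\bar x_t-\mathcal T\bar x_t)$. Then
$$4\langle v_t,\xi_t-\xi_{t-1}\rangle=\|\bar x_t-\bar x_{t-1}\|^2-\|\mathcal T\bar x_t-\mathcal T\bar x_{t-1}\|^2\ge0 .$$

We have $\|x_t\|\le1$ for all $t$ in part 2 by assumption, and in part 3 by induction. It remains to prove (6) in part 1.

Let $g_t=\eta F(y_t)=-(Lx)_t$. Monotonicity gives $\langle g_t,y_t\rangle\ge0$, and $x_t=y_t+w_t$. Summing by parts with $v_0=0$,
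$$\sum_{t=1}^n\langle x_t,(Lx)_t\rangle\le-\sum_{t=1}^n\langle g_t,w_t\rangle=-\langle g_n,v_n\rangle+\sum_{t=1}^{n-1}\langle g_{t+1}-g_t,v_t\rangle .$$
Here $\|g_{t+1}-g_t\|\le\varepsilon\|2v_t-v_{t-1}\|$ and $\|g_n\|\le\varepsilon(\|x_n\|+\|v_n\|+\|v_{n-1}\|)$. Therefore
$$2\sum_{t=1}^n\langle x_t,(Lx)_t\rangle\le\varepsilon\|x_n\|^2+7\varepsilon\sum_{t=1}^n\|v_t\|^2 .$$
On the other hand, the identity $2\langle x,x-x'\rangle=\|x\|^2-\|x'\|^2+\|x-x'\|^2$ yields
$$2\sum_{t=1}^n\langle x_t,(Lx)_t\rangle\ge\sum_{s=1}^nk_{n-s}\|x_s\|^2-m_n+a_1\sum_{t=1}^n\|v_t\|^2 .$$
Since $7\varepsilon\le a_1$ and $k_0=1$, we obtain $\sum_{s=1}^nk_{n-s}\|x_s\|^2\le2m_n$. This contains the first bound in (6). Summing it over $n=1,\dots,2N$ gives
$$m_N\sum_{s=1}^N\|x_s\|^2\le4Nm_{2N}\le8Nm_N,$$
which is the second. ∎

We will repeatedly use one consequence of Lemma 1. If $I$ consists of at most $n$ consecutive integers, none exceeding $n$, then
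$$\sum_{t\in I}\|x_t\|^2\le9n,\qquad\sum_{t\in I}\|v_t\|^2\le36n.\tag{8}$$

For $n\ge1$, let $J=J_n=\max(1,\lfloor n/8\rfloor)$, so that $J\ge n/16$. With this $J$, define
$$M_t=\sum_{j=1}^Ja_j\sum_{i=0}^{j-1}\|v_{t-i}\|^2,\qquad d_t=\sum_{j=1}^Ja_j\|v_t-v_{t-j}\|^2,$$
$$S_n=\sum_{n-J<t\le n}\|v_t\|^2,\qquad V_n=\sum_{n-4J<t\le n}\|v_t\|^2,\qquad E_n=M_n+\sum_{n-2J<t\le n}d_t .$$
Because $a_1\ge1/4$, we have $\|v_t\|^2\le4M_t$ and $\|w_t\|^2\le4d_t$.

**Lemma 2 (Local Energy).** There is an absolute constant $C_1$ such that for $n\ge8$,
$$E_n\le C_1\frac{m_n}n\Big(V_n+\frac1n\Big).$$

*Proof.* Let $f_t=\sum_{j>J}a_jv_{t-j}$ be the contribution of the distant past. Expanding the square for each $j\le J$ gives
$$2\langle v_t,(Lv)_t\rangle=M_t-M_{t-1}+d_t+2k_J\|v_t\|^2-2\langle v_t,f_t\rangle .$$
Define $\Phi_t=M_t+2\langle v_t,e_t\rangle+\varepsilon\|w_t\|^2$. From $2|\langle v_t,e_t\rangle|\le\varepsilon(\|v_t\|^2+\|w_t\|^2)$ we get
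$$\tfrac12M_t\le\Phi_t\le M_t+\|v_t\|^2+\|v_{t-1}\|^2 .\tag{9}$$
For $t\ge2$, inequality (5) implies
$$\begin{aligned}\Phi_t-\Phi_{t-1}+d_t&\le2\langle v_t,f_t\rangle+2\langle w_t,e_{t-1}\rangle+\varepsilon\|w_t\|^2-\varepsilon\|w_{t-1}\|^2\\&\le2\langle v_t,f_t\rangle+2\varepsilon\|w_t\|^2\\&\le2\|v_t\|\|f_t\|+\tfrac12d_t .\end{aligned}$$
Sum this over $s<t\le n$, and then average over the $J$ values $s\in(n-3J,n-2J]$. By (9) and Proposition 1, these values satisfy $\sum_s\Phi_s\le(m_n+2)V_n\le3m_nV_n$. Hence
$$\tfrac12E_n\le\frac{3m_nV_n}J+2\sqrt{V_n}\Big(\sum_{n-3J<t\le n}\|f_t\|^2\Big)^{1/2}.$$

To bound the last factor, sum by parts:
$$f_t=a_{J+1}x_{t-J-1}-\sum_{j>J}(a_j-a_{j+1})x_{t-j-1}.$$
The absolute values of the coefficients add up to $2a_{J+1}$. By Minkowski's inequality, (8) and Proposition 1, the factor is at most $6a_{J+1}\sqrt n\lesssim m_nn^{-3/2}$. The claim follows from $2\sqrt{V_n/n}\le V_n+1/n$. ∎

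**Lemma 3 (Interpolation).** Let $n\ge8$, and let $l,Q\ge1$ be integers with $b=lQ\le J$ and $a_Q>0$. Then
$$S_n\le\frac{4b^2}{Q^3a_Q}E_n+\frac{72n}{b^2}.$$

*Proof.* Start from the identity
$$v_t=\frac1b\sum_{i=1}^b(v_t-v_{t-i})+\frac{x_{t-1}-x_{t-b-1}}b .$$
Together with (8), it gives
$$S_n\le\frac2b\sum_{i=1}^b\ \sum_{n-J<t\le n}\|v_t-v_{t-i}\|^2+\frac{72n}{b^2}.$$
Put $\delta_j=\sum_{n-2J<t\le n}\|v_t-v_{t-j}\|^2$, so that $\delta_0=0$ and $\sum_{j\le Q}\delta_j\le E_n/a_Q$.

Write each $i\le b$ as $j_1+\dots+j_l$, with every part equal to $\lfloor i/l\rfloor$ or $\lceil i/l\rceil$, and hence at most $Q$. By telescoping and Cauchy–Schwarz, the inner sum over $t$ is at most $l(\delta_{j_1}+\dots+\delta_{j_l})$. A given $j$ occurs as a part for fewer than $2l$ values of $i$, and at most $l$ times for each. The double sum is therefore at most $2l^3E_n/a_Q$. Finally, $l^3/b=b^2/Q^3$. ∎

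**Proof of Theorem 1.** Fix the final time $N$, and write $m=m_N$ and $\kappa=\kappa_P$. For $n\le N$, let
$$B_n=\min\Big\{\frac{\kappa n}m,\sqrt{\frac{P^3a_P\,n}m}\Big\},\qquad\omega_n=\frac n{B_n^2}=\max\Big\{\frac{m^2}{\kappa^2n},\frac m{P^3a_P}\Big\}.$$
Then $B_n\le n$, $\omega_n\ge1/n$ and $m/B_N\le\rho_N$. We first show that $\Lambda=\max_{n\le N}S_n/\omega_n$ is bounded by an absolute constant.

*Step 1: covering.* Let $8\le n\le N$, and set $n_0=n$ and $n_{i+1}=n_i-J_{n_i}\le\frac{15}{16}n_i$. The sum $V_n$ involves only indices in $(n/2,n]$. Since $(15/16)^{11}<1/2$, these indices are covered by at most $11$ windows $(n_{i+1},n_i]$ with $n_i>n/2$. Each such window has $\omega_{n_i}\le2\omega_n$, so
$$V_n\le22\Lambda\omega_n.\tag{10}$$

*Step 2: absorption.* Let $\theta=\min\{1/16,1/(176C_1)\}$. If $\theta B_n<1$, then (8) gives $S_n\le36n\le36\omega_n/\theta^2$.

Otherwise $n\ge16$, and we choose
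$$Q=\min\{P,\lfloor\theta B_n\rfloor\},\qquad l=\lfloor\theta B_n/Q\rfloor,\qquad b=lQ .$$
Then $\theta B_n/2\le b\le\theta B_n\le J$. If $Q=P$, then $b^2/(Q^3a_Q)\le\theta^2n/m$. If $Q<P$, then $l=1$ and $b^2/(Q^3a_Q)\le b/\kappa\le\theta n/m$. In both cases, Lemmas 2 and 3 and (10) yield
$$S_n\le4\theta C_1\Big(V_n+\frac1n\Big)+\frac{288\,\omega_n}{\theta^2}\le\Big(\frac\Lambda2+1+\frac{288}{\theta^2}\Big)\omega_n .$$
Taking the maximum over $n\le N$ gives $\Lambda\lesssim1$.

*Step 3: the last iterate.* We claim that
$$\|(Lx)_N\|+\|w_N\|\lesssim\rho_N.\tag{11}$$
For $N<8$, this follows from Lemma 1 and $\rho_N\ge1/N$. For $N\ge8$, Lemma 2 and (10) give $E_N\lesssim m\omega_N/N=m/B_N^2$. Thus $\|w_N\|\le2\sqrt{E_N}\lesssim\rho_N$. For the recent lags, Cauchy–Schwarz gives
$$\Big\|\sum_{j\le J}a_j(x_N-x_{N-j})\Big\|=\Big\|\sum_{j\le J}a_j\sum_{i=0}^{j-1}v_{N-i}\Big\|\le\sqrt{mM_N}\lesssim\frac m{B_N}\le\rho_N .$$
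For the distant lags, Lemma 1 and Proposition 1 give
$$\Big\|\sum_{j>J}a_j(x_N-x_{N-j})\Big\|\le k_J\|x_N\|+a_{J+1}\sum_{t=1}^N\|x_t\|+k_J\lesssim\frac{m^{3/2}}N\le\rho_N .$$
This proves (11).

In parts 1 and 2, inclusion (7) gives $\eta\operatorname{res}(x_N)\le\|(Lx)_N\|+\varepsilon\|w_N\|$, and we have $\|y_N-x_N\|\le\|w_N\|$. In part 1, also $\eta F(y_N)=-(Lx)_N$. In part 3, $\bar x_N-\mathcal T\bar x_N=-2(Lx)_N$. ∎

**Proof of Corollary 2.** The normalizing constant is $Z=1-2^{-p}\in[1/2,1]$. Hence $a_1\ge1/4$ and $m_n\le\sum_jja_j=p/Z\le2p$. For $j\le2^p$, choose $1\le i\le p$ with $j\le2^i\le2j$. Then
$$a_j\ge4^{-i}(1-2^{-i})^{2^i-1}\ge\frac1{4ej^2}.$$
So $\kappa_P\ge1/(4e)$ and $P^3a_P\ge2^p/(4e)$. ∎

**Proof of Corollary 3.** This kernel has $\sum_jja_j<3/2$, $\kappa_p\ge p^{-2}$ and $p^3a_p=p$. Translate so that $F(u)=Au$. Let $u_t[c]$ be the trajectory of (3) started at rest from $c$. By Theorem 1,
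$$\|Au_t[c]\|\lesssim\ell\|c\|\Big(\frac{p^2}{t+1}+\frac1{\sqrt{p(t+1)}}\Big).\tag{12}$$
Put $W(z)=(1-a(z))I+\eta(2z-z^2)A$. The generating function of this trajectory solves $W(z)u[c](z)=k(z)c$, where $k(z)=(1-a(z))/(1-z)$.

Now take arbitrary initial points $u_{-p},\dots,u_{-1}$. Moving their contributions to the right-hand side gives $W(z)u(z)=q(z)$, where $q$ is a polynomial of degree less than $p$ and
$$\sum_i\|q_i\|\le(3/2+4\eta\ell)D\le2D .$$
Let $\sum_ic_iz^i=q(z)/k(z)$. Since $k$ is a polynomial with $k_0=1$ and $\sum_{j\ge1}k_j<1/2$, we have $\sum_i\|c_i\|\le4D$. Moreover, $\|c_i\|/D$ decays geometrically, with constants depending only on $p$.

By linearity, $u_t=\sum_{i\le t}u_{t-i}[c_i]$. Apply (12) to each term. The terms with $i\le t/2$ contribute $O(\ell D(p^2/t+1/\sqrt{pt}))$, and the others contribute an amount exponentially small in $t$. For $t\ge t_0(p)$, the term $\ell D/\sqrt{pt}$ dominates. ∎

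### B.2 Attainable Rates

**Proof of Theorem 2.** Write $\varphi(t)=tR(t)$.

*Sufficiency.* Let $a_j=1/(Zj(j+1)\varphi(j))$, with normalizing constant $Z$. Since $\varphi$ is nondecreasing, $a$ is nonincreasing and $Z\le1/\varphi(1)$, so $a_1\ge1/2$. Also $\kappa_n\ge1/(2Z\varphi(n))$. Condition (4) implies $\sum_jja_j<\infty$, so $m_n$ is bounded. Theorem 1 with $P=n$ and $\eta=1/32$ gives $\mathcal E_t(h)=O(R(t+1))=O(R(t))$ for the method (3).

*Necessity.* After multiplying $R$ by a constant, we may assume that $\varphi\ge1$ and that $\|F(u_t)\|\le R(t)\|u_0\|$ for all $t\ge1$ and all linear monotone $1$-Lipschitz $F$ on $\mathbb R^2$. We may also assume $R(t)\to0$, since otherwise (4) is immediate.

*Step 1: a positive harmonic function.* Identify $\mathbb R^2$ with $\mathbb C$. For $\operatorname{Re}\zeta\ge1$, the operator $F(u)=u/\zeta$ is monotone and $1$-Lipschitz, and $I-2F$ is nonexpansive. With $u_0=1$, equation (1) gives the formal identity
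$$\sum_{t\ge0}F(u_t)z^t=\frac1{(1-z)(\zeta+h(z))}.\tag{13}$$
The left side is analytic in the unit disc. Thus $h$ extends meromorphically to the disc and omits the half-plane $\{\operatorname{Re}\le-1\}$. Near a pole it would take all sufficiently large values, so it has no poles.

For $s=\sigma+i\tau$ with $\sigma>0$, put $\hat h(s)=h(e^{-s})$ and $U(s)=1+\operatorname{Re}\hat h(s)$. Then $U$ is positive and harmonic. Let $\mu$ be its measure from Proposition 2. The linear term vanishes, because $U\to1$ as $\sigma\to\infty$.

*Step 2: two pointwise bounds.* Let $\psi(s)=1/(1-e^{-s})$ and $\sigma\le1$. Regularity gives $\varphi(t)\le(1+\sigma t)\varphi(1/\sigma)$. Differentiating (13) in $s$, we obtain
$$\Big|\frac{\psi'}{\zeta+\hat h}-\frac{\psi\hat h'}{(\zeta+\hat h)^2}\Big|\le\sum_{t\ge1}\varphi(t)e^{-\sigma t}\le\Gamma:=\frac{2\varphi(1/\sigma)}\sigma .$$
At a given $s$, we can choose an admissible $\zeta$ so that $\zeta+\hat h(s)$ equals $U(s)$, and another so that it equals $2U(s)$. The two resulting inequalities imply $|\psi'|/U\le5\Gamma$ and $|\psi\hat h'|/U^2\le6\Gamma$. For small $|s|$ we have $|\psi|\ge1/(2|s|)$ and $|\psi'|\ge1/(2|s|^2)$. Hence
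$$U\ge\frac\sigma{20|s|^2\varphi(1/\sigma)},\qquad\sigma|\partial_\sigma U|\le24|s|\,\varphi(1/\sigma)\,U^2 .\tag{14}$$

*Step 3: a bound at each scale.* Let $K=\max\{2,1280\,\mu([-1,1])\}$. For small $\theta>0$, choose $T$ with $R(T)=\theta/K$, and put $\varphi_*=\varphi(T)$. Thus $T=K\varphi_*/\theta$.

Split $U=U_0+U_1$, where $U_0$ is the contribution of $\mu$ on $[-\theta,\theta]$, and let $\nu=\mu([-\theta,\theta])$. Consider $\tau\in[2\theta,3\theta]$ and $1/T\le\sigma\le\theta/2$. Then $|s|\le4\theta$ and $\varphi(1/\sigma)\le\varphi_*$. Since $\theta\le|\tau-r|\le4\theta$ for $|r|\le\theta$,
$$\frac{\nu\sigma}{17\theta^2}\le U_0\le\frac{\nu\sigma}{\theta^2}.$$
Applying $\sigma\partial_\sigma$ multiplies the Poisson kernel by
$$\frac{(\tau-r)^2-\sigma^2}{(\tau-r)^2+\sigma^2}.$$
This factor is always at least $-1$, and it is at least $3/5$ for $|r|\le\theta$. So (14) gives
$$U\ge\frac\sigma{320\,\theta^2\varphi_*},\qquad\tfrac35U_0-U_1\le96\,\theta\varphi_*U^2 .\tag{15}$$

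We now choose $\sigma$ according to the size of $\nu$.

- If $\nu\le1/(640\varphi_*)$, take $\sigma=\theta/2$. The first bound in (15) gives $U_1\ge1/(1280\,\theta\varphi_*)$.
- Otherwise take $\sigma=\theta/(1280\,\nu\varphi_*)$, so that $\frac1{17}\le1280\,\theta\varphi_*U_0\le1$. If $U_1\le U_0/5$, the second bound in (15) would give $\frac25\le\frac{96}{1280}\cdot\frac{36}{25}$, which is false. Hence $U_1>U_0/5$.

In both cases $\sigma$ lies in $[1/T,\theta/2]$ and does not depend on $\tau$. Moreover, $U_1\ge10^{-6}/(\theta\varphi_*)$ for all $\tau\in[2\theta,3\theta]$.

Integrate this bound over $\tau$. The integral of the Poisson kernel is always at most $\pi$, and it is at most $2\theta^2/r^2$ when $|r|\ge6\theta$. Therefore
$$\frac{10^{-6}}{\varphi(T)}\le36\pi\int_{|r|>\theta}\frac{\theta^2}{r^2}\,d\mu(r).\tag{16}$$

*Step 4: summing over scales.* Apply (16) with $\theta_i=2^{-i}$ for all large $i$, and call the corresponding times $T_i$. They increase to infinity. Since
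$$\sum_{i\ge0:\ \theta_i<|r|}\frac{\theta_i^2}{r^2}\le\frac43\min\{1,r^{-2}\},$$
Proposition 2 gives $\sum_i1/\varphi(T_i)<\infty$. Finally,
$$\int_{T_i}^{T_{i+1}}\frac{dt}{t^2R(t)}\le\frac1{T_iR(T_{i+1})}=\frac2{\varphi(T_i)},$$
which proves (4). ∎

### B.3 Convex Minimization

**Proof of Corollary 4.** Consider an eigendirection of the Hessian with eigenvalue $\lambda\in(0,1]$. The method $h^2$ multiplies the initial error in this direction by the coefficient $\pi_t$ of $z^t$ in
$$\frac1{(1-z)(1+\lambda h^2)}=\frac1{2(1-z)}\Big(\frac1{1+i\sqrt\lambda\,h}+\frac1{1-i\sqrt\lambda\,h}\Big).$$
Thus $\pi_t$ is the real part of the $t$-th iterate of $h$, started from $1$, on the monotone $1$-Lipschitz operator $u\mapsto i\sqrt\lambda\,u$. It follows that $\lambda\pi_t^2\le\mathcal E_t(h)^2$. Summing over eigendirections proves the claim. ∎

**Proof of Theorem 3.** Let $\Delta_t$ denote the worst-case error over functions of one variable, and let $\delta=1/110$. Suppose, for a contradiction, that $\Delta_t\le\delta/t$ for all large $t$. All test functions below have minimizer $0$ and minimum value $0$, and we start from $u_0=1$.

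For a bounded sequence $b$, write $A_\tau[b]=\tau\sum_{t\ge0}e^{-\tau t}b_t$. As $\tau\to0$,
$$A_\tau[1]=1+o(1),\qquad A_\tau\big[\sqrt{2\Delta}\big]\le\sqrt{2\pi\delta\tau}+O(\tau).\tag{17}$$

*Step 1: quadratics force large weights.* For $f(u)=\lambda u^2/2$ with $\lambda\in(0,1]$,
$$|u_t|\le\sqrt{2\Delta_t/\lambda},\qquad u(z)=\frac1{(1-z)(1+\lambda h(z))}.$$
As in the proof of Theorem 2, $h$ is meromorphic in the unit disc and omits $(-\infty,-1]$, so it is analytic there. In particular, $h>-1$ on $(0,1)$.

Put $H(\sigma)=\sigma h(e^{-\sigma})$, and take $\lambda=8\pi\delta\sigma$ with $\sigma$ small. Then
$$(1+8\pi\delta H(\sigma))\,A_\sigma[u]=A_\sigma[1].$$
The first factor is positive, and (17) gives $|A_\sigma[u]|\le\frac12+o(1)$. Hence
$$\liminf_{\sigma\to0}H(\sigma)\ge\frac1{8\pi\delta}>4.3 .\tag{18}$$

*Step 2: an asymmetric function forces small weights.* For small $\sigma$, let $\gamma=\sigma/2$, and define $f$ by $f(0)=0$ and $f'(u)=\max\{u,-\gamma\}$. This function is convex and $1$-smooth. The positive and negative parts of the iterates satisfy
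$$u_t^+\le\sqrt{2\Delta_t},\qquad u_t^-\le\frac{\Delta_t}\gamma+\frac\gamma2 .\tag{19}$$
Let $g(\tau)=\sum_{t\ge0}e^{-\tau t}f'(u_t)$. We have $f'(u_0)=1$, $f'\ge-\gamma$ and $\sum_{t\ge1}e^{-\sigma t}\le1/\sigma$. Therefore
$$g(\sigma)\ge\tfrac12,\qquad g(12\sigma)\le g(\sigma)+\tfrac12\le2g(\sigma).\tag{20}$$
Equation (1) gives $A_\tau[u]=A_\tau[1]-H(\tau)g(\tau)$. Together with (17) and (19), this shows that for $\tau\in\{\sigma,12\sigma\}$,
$$A_\tau[u^-]=H(\tau)g(\tau)-1+o(1).\tag{21}$$

We split the sum $A_\sigma[u^-]$ at $t=1/(12\sigma)$. By (18), (20) and (21), for small $\sigma$ the early terms contribute at most
$$\frac e{12}A_{12\sigma}[u^-]\le\frac e6H(12\sigma)g(\sigma)\le\tfrac12H(12\sigma)g(\sigma).$$
By (19), the late terms contribute at most
$$2\delta\sum_{t>1/(12\sigma)}\frac{e^{-\sigma t}}t+o(1)=2\delta\int_{1/12}^\infty\frac{e^{-r}}r\,dr+o(1)\le6\delta+o(1).$$
Substitute both bounds into (21) with $\tau=\sigma$, and divide by $g(\sigma)\ge1/2$. This yields
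$$H(\sigma)\le2+12\delta+\tfrac12H(12\sigma)+o(1).$$
Since $H$ is continuous on $(0,\infty)$, iterating this inequality shows that $H$ is bounded near $0$. Taking the upper limit then gives
$$\limsup_{\sigma\to0}H(\sigma)\le4+24\delta<4.3,$$
which contradicts (18). ∎
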